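# Bounding the $n$-Task Gain from Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Baxter's $n$-task gain is the factor by which learning $n$ related tasks together reduces the number of examples needed per task. This paper determines how small it can be when every candidate bias is simple but the learner is very uncertain which is right. If the tasks share an input distribution, the worst-case gain at high accuracy is of order $n/\ln^2 n$, with no common representation assumed. In general it is of order $t/\ln^2(2+t)$ with $t=n/(\kappa d)\ge1$, where $\kappa$ is the effective number of distinct input distributions and $d\ge2$ bounds the dual VC dimension of each bias. The guarantee follows from an $a+b/n$ bound valid for every hypothesis space family of finite pseudo-dimension. A matching example shows that the squared logarithm is necessary, even for threshold nodes on a common representation.

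## 1 Introduction

One reason for learning several tasks together is that they can share the cost of finding a suitable bias. Baxter [6] measured the saving by the *$n$-task gain* $G$, and observed that his bounds allow anything from $G=1$ to $G=n$. For Lipschitz networks with $W_R$ shared weights and $W_O$ weights per task, dividing one upper bound by another gave him the estimate
$$G\approx\frac{W_O+W_R}{W_O+W_R/n}.$$
He went on to suggest that a gain close to $n$ should be expected for words, faces and characters. In these domains a task is easy once the bias is known, while very little is known about the bias.

These two premises can be stated without mentioning networks: each candidate hypothesis space is small, and their union is large. Do they alone force a large gain? I show that they do if the input distributions of the tasks overlap, and I find the guaranteed gain up to a constant factor.

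The main idea is to exchange the roles of tasks and inputs. At a fixed input, the outputs of the $n$ tasks form a member of the dual of the hypothesis space. Most of them can therefore be predicted from a few randomly chosen *anchor* tasks, and only the anchors have to be described as members of the large union. Halving the error doubles the number of anchors, so all scales of accuracy cost about the same. Summing over scales produces the logarithm.

Earlier $a+b/n$ bounds use more structure. They count weights [6, 7], relate the tasks by transformations [8], take each bias to be a finite set [10], or bound the Gaussian complexity of a representation followed by Lipschitz maps [18, 20]. For unrestricted input distributions, the sample complexity is governed by the VC dimension of the $n$-task class [2]. With a common input distribution one can cover a bias of dimension $a$ by about $\varepsilon^{-a}$ functions and treat it as finite, but this shows no gain as $\varepsilon\to0$ with $n$ fixed. The dual VC dimension has recently been used to measure the length of a feature map serving a given class [15].

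## 2 Bounding the Gain

The model is that of [6]. A task is a distribution on $X\times[0,1]$, and a *hypothesis space family* $\mathbb H$ is a collection of sets $\mathcal H$ of functions $X\to[0,1]$. Put
$$\mathbb H_\sigma=\bigcup_{\mathcal H\in\mathbb H}\mathcal H,\qquad [\mathbb H^n]_\sigma=\bigcup_{\mathcal H\in\mathbb H}\mathcal H^n .$$
The learner receives $m$ independent examples from each of the tasks $P_1,\dots,P_n$. The true error of $\mathbf h=(h_1,\dots,h_n)$ is
$$E(\mathbf h)=\frac1n\sum_{i=1}^n\int (h_i(x)-y)^2\,dP_i(x,y),$$
and $\hat E(\mathbf h)$ is the corresponding sample average. The *excess error* of $\mathbf h$ is $E(\mathbf h)-\inf_{[\mathbb H^n]_\sigma}E$. The usual measurability conditions are assumed. The letters $C,c$ denote positive absolute constants whose values may change.

**Definition 1.** For $u\in[0,1)$ let $\bar h(x,u)=\mathbf 1[u<h(x)]$. For positive integers $a,d,D$, the family has *dimensions $(a,d,D)$* if:

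- for each $\mathcal H\in\mathbb H$, the class $\{\bar h:h\in\mathcal H\}$ has VC dimension at most $a$ and dual VC dimension at most $d$;
- the class $\{\bar h:h\in\mathbb H_\sigma\}$ has VC dimension at most $D$.

The dual VC dimension is the largest number of functions that jointly take every pattern of values. One may always take $d<2^{a+1}$ [5]. For Boolean functions the bars can be ignored.

**Definition 2.** Let the input distributions of the tasks have densities $p_1,\dots,p_n$ with respect to a measure $\mu$. Their *spread* is $\int\max_i p_i\,d\mu$.

The spread is $1$ when the input distributions coincide, as in the experiment of [6], and $n$ when their supports are disjoint. It is at most $\kappa$ if there are only $\kappa$ distinct input distributions, or if each has density at most $\kappa$ with respect to one probability measure.

Let $m_\kappa(\mathbb H,n,\varepsilon,\delta)$ be the least sample size from which on
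$$\Pr\Big\{\sup_{\mathbf h\in[\mathbb H^n]_\sigma}|\hat E(\mathbf h)-E(\mathbf h)|>\varepsilon\Big\}\le\delta$$
for all tasks of spread at most $\kappa$. Define
$$G_\kappa=\frac{m_1(\mathbb H,1,\varepsilon,\delta)}{m_\kappa(\mathbb H,n,\varepsilon,\delta)} .$$
Taking $\kappa=n$ gives Baxter's gain. Throughout, $0<\varepsilon,\delta<1$ and
$$t=\frac n{\kappa d},\qquad r=2+\min\{t,1/\varepsilon\}.$$

**Theorem 1.** *Let $\mathbb H$ have dimensions $(a,d,D)$, and put*
$$b=\kappa dD\ln^2r+(C\kappa r)^{a+d+1}+\ln\frac1\delta,\qquad m^*=\frac C{\varepsilon^2}\Big(a\ln(2\kappa)+\frac bn\Big).$$

*(i) If $\varepsilon\le1/t$, then $m_\kappa(\mathbb H,n,\varepsilon,\delta)\le m^*$. Otherwise $m_\kappa(\mathbb H,n,\varepsilon,\delta)\le m^*+CD\ln(2/\varepsilon)/\varepsilon$.*

*(ii) Suppose the input distributions are known and have spread at most $\kappa$, or are unknown but all equal. Then for every $\varepsilon$ some learner, given $m^*$ examples per task, returns a member of $[\mathbb H^n]_\sigma$ whose excess error is at most $\varepsilon$ with probability at least $1-\delta$.*

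The learner's ignorance $D$ enters $m^*$ only through the first term of $b$. The next theorem shows that every factor of that term is needed. Here $\varepsilon_0$ is a small absolute constant and $\delta_0=1/4000$.

**Theorem 2.** *Let $\kappa\ge1$, $d\ge2$, $D\ge2$ and $n\ge\kappa d$ be integers, and let $\varepsilon\le2\varepsilon_0$. There are input distributions of spread $\kappa$ and a Boolean family with dimensions $(\lceil C\ln d\rceil,d,D)$ for which the following holds. Suppose a learner returns $n$ members of $\mathbb H_\sigma$, and has excess error at most $\varepsilon$ with probability at least $1-\delta_0$ for all tasks with these input distributions. Then*
$$m\ge c\,\frac{\kappa dD\ln^2r}{n\varepsilon^2}.$$
*The VC dimension of $\mathbb H_\sigma$ is at least $\lfloor D/2\rfloor$.*

For large $D$ this matches Theorem 1(ii) at every small $\varepsilon$. Theorem 2 is proved in Section 4 and Theorem 1 in the Appendix. Together they answer the question of the introduction.

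**Corollary.** *Let $\kappa\ge1$, $d\ge2$ and $n\ge\kappa d$ be integers, $\varepsilon\le\min\{\varepsilon_0,1/t\}$ and $\delta=\delta_0$. Every Boolean family with dimensions $(a,d,D)$ and $\mathrm{VC}(\mathbb H_\sigma)=D\ge(Cn)^{a+d+1}$ satisfies*
$$G_\kappa\ge c\,\frac{t}{\ln^2(2+t)} .$$
*There are such families, with $a\le C\ln d$ and $D$ arbitrarily large, for which $G_\kappa\le Ct/\ln^2(2+t)$.*

*Proof.* The numerator of $G_\kappa$ is $\Theta(D/\varepsilon^2)$ [3, Chapters 4 and 5]. Since $\kappa r\le3n$, the assumption on $D$ makes the first term of $b$ dominate $m^*$. Theorem 1(i) then bounds the denominator by $CD\ln^2(2+t)/(t\varepsilon^2)$.

Conversely, uniform accuracy $\varepsilon$ gives the empirical minimiser excess error at most $2\varepsilon$. So Theorem 2 bounds the denominator from below. ∎

Two examples show why Theorem 1 has its other terms. In both, all tasks have the same uniform input distribution.

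*Uniform convergence can require $m\ge D/\varepsilon$ for every $n$.* On $X=[0,1]$, let $\mathbb H$ contain every collection of indicators of pairwise disjoint sets of at most $D$ points. Then $a=d=1$. Make all labels $0$, and let $h_i$ indicate $\min\{D,m\}$ of the inputs drawn for task $i$. Almost surely these sets are disjoint, and $E=0$ while $\hat E=\min\{1,D/m\}$.

*The threshold on $D$ in the Corollary must be $n^{\Omega(d)}$.* Let $X$ be the polynomials of degree less than $d$ over a field of size $q\ge d$. For each of the $n=q^2$ pairs $(u,v)$ let $S_{uv}=\{x:x(u)=v\}$. A hypothesis space consists of the indicators of one subset of each $S_{uv}$. Then $D=q^{d-1}=n^{(d-1)/2}$. Any $d$ of the sets $S_{uv}$ share at most one point, so the dual dimension is at most $d$. Any two points lie together in fewer than $d$ of the sets, so $a\le2+\log_2d$.

Use fair coins as labels, and let each hypothesis select the points of its set at which most observed labels are $1$. As $m\to\infty$, the central limit theorem and the Paley–Zygmund inequality show that, with probability at least $1/20$, this beats the zero function empirically by $c\sqrt{D/(qm)}$. Both have true error $1/2$. Hence $G_1=O(\sqrt n)$ for small $\varepsilon$.

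## 3 Learning Internal Representations with Single Output Nodes

The exponential term in $b$ disappears when each output network is a single node. Let $\mathcal F$ be any set of representations $f:X\to\mathbb R^k$, and let $\mathcal W\subseteq\mathbb R^{k+1}$ be any set of output weights. Let $\Phi:\mathbb R\to[0,1]$ be nondecreasing and left-continuous, for example a sigmoid or the threshold $\mathbf 1[\,\cdot>0]$. The family consists of the spaces
$$\mathcal H_f=\{x\mapsto\Phi(w\cdot f(x)+w_0):(w,w_0)\in\mathcal W\},\qquad f\in\mathcal F .$$
No Lipschitz condition or bound on the weights is imposed. As before, $D$ bounds the dimension of the complete single-task class $\mathbb H_\sigma$.

**Theorem 3.** *For these families Theorem 1 holds with $d=k+2$ and*
$$m^*=\frac C{\varepsilon^2}\Big(k^2\ln(2\kappa k)+\frac{\kappa kD\ln^2r+\ln(1/\delta)}n\Big).$$
*The family in Theorem 2 is of this form, with threshold nodes, $k=3\lfloor d/2\rfloor+2$ and a finite set $\mathcal W$.*

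For threshold nodes and a common input distribution, with $\varepsilon$ and $\delta$ as in the Corollary, it follows that
$$G_1\ge\frac{cD}{k^2\ln(2k)+kD\ln^2(2+n/k)/n}.$$
This has the shape of Baxter's estimate, but it bounds the ratio of the actual sample sizes, and it holds whatever computes the features.

## 4 Example: Learning Relabelled Trees

This section proves Theorem 2 and the last claim of Theorem 3. The construction collects equal contributions from many dyadic scales, in the manner of the lower bound for random matchings [1].

**The family.** Put
$$K=\lfloor d/2\rfloor,\qquad D'=\lfloor D/2\rfloor,\qquad L=\Big\lfloor\log_2\min\Big\{2t,\frac1{6400\varepsilon}\Big\}\Big\rfloor .$$
For small enough $\varepsilon_0$ we have $L\ge\max\{1,c\ln r\}$. Also $\kappa K2^L\le n$.

For $z,w\in\{0,1\}^L$, let $z|j$ be the prefix of length $j$, and let $z\wedge w$ be the length of the longest common prefix. Put $\chi(z,w)=1$ if $z\wedge w$ is even and $\chi(z,w)=0$ otherwise. A *relabelling* is a permutation of $\{0,1\}^L$ that preserves $\wedge$.

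Let $X=[\kappa]\times[D']\times\{0,1\}^L$, and call the first coordinate the *region*. A hypothesis space is specified by one relabelling $\pi_{egl}$ for each $(e,g,l)\in[\kappa]\times[K]\times[D']$. It consists of the functions
$$h_{egs}(e',l,w)=\mathbf 1[e'=e]\;\chi(\pi_{egl}(s),w),\qquad (e,g,s)\in[\kappa]\times[K]\times\{0,1\}^L .$$

The symmetric matrix $\chi$ has VC dimension at most $2$. Indeed, any three distinct strings can be ordered so that $s_1\wedge s_2>s_1\wedge s_3$. If $\chi(s_1,w)\ne\chi(s_2,w)$, then $w$ extends the common prefix of $s_1$ and $s_2$, and this fixes $\chi(s_3,w)$.

Since $\chi(\pi(s),w)=\chi(s,\pi^{-1}(w))$, the functions with a given $(e,g)$ have VC dimension and dual VC dimension at most $2$. A shattered set of points or of functions must realise the all-ones pattern, so it belongs to a single region. Each space therefore has dual dimension at most $2K\le d$, and, by Sauer's lemma, VC dimension at most $C\ln d$.

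On its region, a member of $\mathbb H_\sigma$ has the form $(l,w)\mapsto\chi(z_l,w)$ with arbitrary $z_1,\dots,z_{D'}$. So $D'\le\mathrm{VC}(\mathbb H_\sigma)\le2D'$.

**Realisation by threshold nodes.** Let $\alpha(s)$ be the integer with binary digits $s$, most significant first. Let $\alpha'(s)$ be the integer obtained after flipping the even-numbered digits. Then $\chi(s,z)=1$ exactly when
$$(\alpha(s)-\alpha(z))(\alpha'(s)-\alpha'(z))+\tfrac12(-1)^L>0 .$$
The left side is affine in $\alpha(z)$, $\alpha'(z)$ and $\alpha(z)\alpha'(z)$. Represent the input $(e',l,w)$ by these three numbers at $z=\pi_{e'gl}^{-1}(w)$ for each $g$, together with $e'$ and $e'^2$. Subtracting $4^L(e'-e)^2$ from the left side expresses $h_{egs}$ as a threshold node on these $3K+2$ features. Its weights do not depend on the relabellings.

**The tasks.** For a string $u$ of length $j<L$, let $\psi_u(w)=\mathbf 1[w|j=u](-1)^{w_{j+1}}$. For uniform $w$ these Haar functions are orthogonal, with mean $0$ and squared norm $2^{-j}$.

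Let $\beta_j$ be the mean of $(-1)^{z\wedge w}$ given $z\wedge w\ge j$. Then $\beta_L=(-1)^L$ and $\beta_j=((-1)^j+\beta_{j+1})/2$, so $(-1)^j\beta_j\in[0,1]$ by induction. Revealing the digits of $w$ one at a time gives
$$(-1)^{z\wedge w}=\beta_0+\sum_{j=0}^{L-1}\gamma_j(-1)^{z_{j+1}}\psi_{z|j}(w),\qquad \gamma_j=\frac{\beta_{j+1}-(-1)^j}2,\tag{1}$$
where $1/2\le|\gamma_j|\le1$.

Assign $\lfloor n/(\kappa K2^L)\rfloor$ tasks to each *type* $(e,g,s)$. This uses at least half the tasks. The others have inputs uniform on region $1$ and fair coins as labels, so all Boolean hypotheses do equally well on them.

Draw independent fair signs $\xi^{egl}_{u,u'}$, one for each $(e,g,l)$ and each pair of strings $u,u'$ of equal length less than $L$. Put $\tau=3200\varepsilon/L$. A task of type $(e,g,s)$ has inputs uniform on region $e$, and Boolean labels $y$ for which $2y-1$ has conditional mean
$$\theta_{egs}(l,w)=\tau\sum_{j=0}^{L-1}2^j\,\xi^{egl}_{s|j,\,w|j}\,(-1)^{s_{j+1}+w_{j+1}} .$$
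The spread is $\kappa$, and $|\theta|\le\tau2^L\le1/2$. By (1), the hypothesis $(l,w)\mapsto\chi(z_l,w)$ on region $e$ has error
$$\frac12-\frac\tau{2D'}\sum_lY_l(z_l),\qquad Y_l(z)=\sum_{j=0}^{L-1}\gamma_j\,\xi^{egl}_{s|j,\,z|j}\,(-1)^{s_{j+1}+z_{j+1}} .\tag{2}$$
A hypothesis belonging to another region has error $1/2$, and for it we set $Y_l=0$.

Choosing the digits of $z$ in order makes every term of $Y_l(z)$ positive, and the resulting map $s\mapsto z$ is a relabelling. One hypothesis space therefore attains the maximum $\Gamma=\sum_j|\gamma_j|$ for all types and all $l$ at once.

**The learner cannot follow the signs.** Suppose that
$$nm\le\frac{\kappa KD'}{400\tau^2}.\tag{3}$$
Fix a task of type $(e,g,s)$ and an index $l$. Let $\hat z$ be the learner's choice of $z_l$, undefined if it chooses another region.

Let $A_z$ be the event that at most $L/50$ terms of $Y_l(z)$ are negative. The signs of the terms are independent and fair, so the binomial tail bound gives $\Pr(A_z)\le2^{-0.85L}$.

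Let $\Lambda_z$ be the joint density of the data and the $L$ signs occurring in $Y_l(z)$, relative to the product of their two marginal laws. Any random bits of the learner are counted as data. Let $M_z$ be the third moment of $\Lambda_z$ under the product law. Joint convexity of $p^3/p'^2$ gives
$$M_z\le\max_{\xi,\xi'}\sum_{\text{samples}}\frac{\Pr_\xi(\text{sample})^3}{\Pr_{\xi'}(\text{sample})^2},$$
where $\xi$ and $\xi'$ may differ only in those $L$ signs.

For $p,p'\in[1/4,3/4]$, direct expansion gives
$$\frac{p^3}{p'^2}+\frac{(1-p)^3}{(1-p')^2}\le1+24(p-p')^2.$$
Each example thus contributes a factor of at most $1+6\,\mathbb E(\theta-\theta')^2$. Only the types $(e,g,s')$ are affected, and for them orthogonality gives
$$\mathbb E(\theta-\theta')^2\le\frac{4\tau^2}{D'}\sum_j2^j\,\mathbf 1[s'|j=s|j].$$
The right side sums over $s'$ to $4\tau^2L2^L/D'$. By (3),
$$M_z\le\exp\Big(\frac{24\tau^2Lnm}{\kappa KD'}\Big)\le2^{L/10}.$$
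Hölder's inequality now yields
$$\sum_z\Pr(\hat z=z,\,A_z)\le\sum_zM_z^{1/3}\big(\Pr(\hat z=z)\Pr(A_z)\big)^{2/3}\le2^{(0.1+1-1.7)L/3}\le\frac78 .$$

Each negative term lowers $Y_l$ by at least $1$, and choosing another region loses $\Gamma\ge L/2$. Hence $\mathbb E(\Gamma-Y_l)\ge L/400$. By (2), the expected excess error is at least $\tau L/1600$.

The excess error never exceeds $\tau L$, so it exceeds $\tau L/3200=\varepsilon$ with probability at least $1/3200>\delta_0$. The same is then true for some fixed choice of the signs. A successful learner must therefore violate (3), which proves Theorem 2. ∎

## 5 Conclusion

Simple biases and great uncertainty about them do force a nearly $n$-fold gain when the input distributions overlap. The worst case falls short of $n$ by three factors: the spread of the inputs, the dual dimension of a bias, and a squared logarithm. All three are needed even when the tasks have a common representation.

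The results concern generalisation on the $n$ training tasks, and the learners are not computationally efficient. The lower bound leaves open the power of the logarithm when $d=1$, when all output weights are allowed in Section 3, and when the learner may leave $\mathbb H_\sigma$.

## Appendix: Proof of the Upper Bounds

Write $U=\mathbb H_\sigma$ and $Z=\hat E-E$, and put
$$\rho_i(h,h')=\int|h-h'|\,p_i\,d\mu,\qquad \rho(\mathbf h,\mathbf h')=\frac1n\sum_i\rho_i(h_i,h_i').$$
Then $|E(\mathbf h)-E(\mathbf h')|\le2\rho(\mathbf h,\mathbf h')$. Besides Sauer's lemma, two facts about a Boolean class of VC dimension at most $v$, with $v\ge1$, are used.

- **Covering** [13]. For $0<\eta\le1$ and any probability measure, the class contains an $L_1$ $\eta$-cover of itself with at most $(C/\eta)^v$ members.
- **Orientation** [14]. If the class is a subset of a finite cube, the edges of the cube joining its members can be oriented with all out-degrees at most $v$.

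### A.1 Predicting one task from others

The first lemma is a noise-tolerant form of the one-inclusion predictor of [14]. Related extensions appear in [4, 17].

**Lemma 1.** *Let $S$ be finite, and let $T\subseteq\{0,1\}^S$ be nonempty with VC dimension at most $d$. There is a rule predicting each coordinate of $y\in\{0,1\}^S$ from the others that errs on at most $30(d+k)$ coordinates, where $k$ is the Hamming distance from $y$ to $T$.*

*Proof.* Let $T_k$ be the set of points within distance $k$ of $T$. If $T_k$ shatters $v\ge d+k$ coordinates, Sauer's lemma gives $2^v\le(ev/(d+k))^{2(d+k)}$, so $v\le10(d+k)$.

Orient the edges within each $T_k$ as above. Give each edge of the cube its orientation in the first $T_k$ containing both its ends. A point at distance $k$ from $T$ meets only edges oriented by $T_k$ or $T_{k+1}$, so its out-degree is at most $30(d+k)$.

The known coordinates specify an edge. Predict according to its head. The errors at $y$ then correspond to its outgoing edges. ∎

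### A.2 Describing $n$ hypotheses

A *description* is a sequence of choices, each made from a set of options whose weights sum to at most $1$. The options, their weights and the points at which stages end may depend on earlier choices, on $\mathbb H$ and on the input distributions. They may not otherwise depend on the object described. The *length* is the sum of $-\ln(\text{weight})$ over the choices. Thus $\sum e^{-\text{length}}\le1$, summed over all descriptions with a given number of stages.

**Lemma 2.** *Let the spread be at most $\kappa$, let $J\ge1$, and put $\eta_j=2^{-j}$. Every $\mathbf h\in[\mathbb H^n]_\sigma$ has a description in $J$ stages whose first $j$ stages determine some $\mathbf f^j\in U^n$ with $\rho(\mathbf h,\mathbf f^j)\le C_0\eta_j$. Here $C_0\ge1$ is an absolute constant, and the stage lengths $\ell_j$ satisfy*
$$\Big(\sum_{j=1}^J\sqrt{\eta_j\ell_j}\Big)^2\le C\Big(\kappa dDJ^2+na\ln(2\kappa)+(C\kappa2^J)^{a+d+1}\Big).$$

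*Proof.* Let $\mathbf h\in\mathcal H^n$, and let $\mathbf f^0\in U^n$ be fixed in advance.

*Step 1: allocating precision.* Describing the anchors afresh at each scale would lose a further logarithm. To avoid this we keep account of ball masses, as in the theory of majorising measures [19].

Let $Q_i$ be uniform on an $\eta_J$-cover of $(U,\rho_i)$ with at most $e^M$ members, where $M=CDJ$. Write $B_i(h,s)$ for the closed ball, and put
$$\varphi_i(s)=-\ln Q_i(B_i(h_i,s)),\qquad s\ge\eta_J .$$
This is a nonincreasing, right-continuous step function with values in $[0,M]$.

For $\lambda\ge0$ let $s_i(\lambda)$ be the smallest minimiser of $\varphi_i(s)+\lambda s$. The average $\Psi(\lambda)$ of the $n$ minimum values is concave and piecewise linear. Its right derivative is $\bar s(\lambda)=\frac1n\sum_is_i(\lambda)$, which equals $\eta_J$ for large $\lambda$. Let $\lambda_j$ be the least $\lambda\ge0$ with $\bar s(\lambda)\le2\eta_j$. Then
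$$2\eta_J\lambda_J\le\int_0^{\lambda_J}\bar s(\lambda)\,d\lambda\le\Psi(\lambda_J)\le M+\eta_J\lambda_J ,$$
so the integral is at most $2M$. If $\lambda<\lambda_j$ then $2\eta_j<\bar s(\lambda)$, and therefore $\sum_j\eta_j\mathbf 1[\lambda<\lambda_j]\le\bar s(\lambda)$. Integrating gives
$$\sum_{j=1}^J\lambda_j\eta_j\le2M.\tag{4}$$

From now on fix a stage $j$ and write $\eta=\eta_j$. Let $s_i$ be $s_i(\lambda_j)$ rounded up to a multiple of $\eta$. Then
$$\frac1n\sum_is_i\le3\eta,\qquad \varphi_i(s_i)-\varphi_i(R)\le\lambda_jR\quad\text{for all }R\ge\eta_J.\tag{5}$$

*Step 2: the cost of one anchor.* For $s\ge\eta_J$ build a set $N_i(s)\subseteq U$ greedily. Among the functions at distance more than $2s$ from all earlier picks, pick one whose ball of radius $s$ has the largest $Q_i$-mass. These balls are disjoint and have mass at least $e^{-M}$, so the process stops.

Let $q_i$ be the first pick in $N_i(s_i)$ within $2s_i$ of $h_i$. Since $h_i$ was still available at that moment, $Q_i(B_i(q_i,s_i))\ge e^{-\varphi_i(s_i)}$.

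Let $R_i$ be $\rho_i(h_i,f_i^{j-1})+3s_i$ rounded up to a multiple of $\eta$. The average of the $R_i$ is at most $(2C_0+10)\eta$, and
$$B_i(q_i,s_i)\subseteq B_i(f_i^{j-1},R_i)\subseteq B_i(h_i,2R_i).$$

To describe $q_i$, first give the integers $s_i/\eta$ and $R_i/\eta$, assigning the integer $k$ weight $2^{-k}$. Then choose among those $q\in N_i(s_i)$ whose balls lie in $B_i(f_i^{j-1},R_i)$, with weights
$$Q_i(B_i(q,s_i))\big/Q_i(B_i(f_i^{j-1},R_i)).$$
By (5), the length is at most
$$2R_i/\eta+\varphi_i(s_i)-\varphi_i(2R_i)\le2(1+\lambda_j\eta)R_i/\eta.\tag{6}$$

*Step 3: reconstruction from the anchors.* Let $\nu$ be the product of $\mu$ with Lebesgue measure on triples $(x,u,v)$ with $u\in[0,1)$ and $v\ge0$. Put $\Omega_i=\{v<p_i(x)\}$ and $\Omega=\bigcup_i\Omega_i$, and regard each $\bar h$ as a function on $\Omega$. Then
$$\nu(\Omega)\le\kappa,\qquad \rho_i(h,h')=\nu(\Omega_i\cap\{\bar h\ne\bar h'\}).$$

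Cover $\mathcal H$ to within $\eta$ in $L_1(\Omega,\nu)$ by at most $(C\kappa/\eta)^a$ *representatives* from $\mathcal H$. Let $h_i'$ be the representative of $h_i$. By (5), $\rho(\mathbf q,\mathbf h)\le6\eta$ and $\rho(\mathbf q,\mathbf h')\le7\eta$. For $S\subseteq[n]$ define the *table*
$$T(S)=\{(\bar h'_l(\omega))_{l\in S}:\omega\in\Omega\}.$$
It has VC dimension at most $d$. A rule as in Lemma 1 is fixed in advance for every possible table.

Let the anchor set $A$ contain each task independently with probability $p=\min\{1,\kappa d/(n\eta)\}$, and put $A(\omega)=\{l\in A:\omega\in\Omega_l\}$. For $\omega\in\Omega_i$, apply the rule for $T(A(\omega)\cup\{i\})$ to predict $\bar q_i(\omega)$ from the values $\bar q_l(\omega)$ with $l\in A(\omega)\setminus\{i\}$. Let $e_i(\omega)$ indicate an error.

Since $e_i(\omega)$ depends only on $A\setminus\{i\}$, Lemma 1 gives
$$\mathbb E\sum_{i:\,\omega\in\Omega_i}e_i(\omega)=\frac1p\,\mathbb E\sum_{i\in A(\omega)}e_i(\omega)\le30\Big(\frac dp+\#\{l:\omega\in\Omega_l,\ \bar q_l(\omega)\ne\bar h'_l(\omega)\}\Big).$$

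Define $F_i$ on $\Omega_i$ to be this prediction if $i\notin A$, and $\bar q_i$ if $i\in A$. If $p<1$, integrating over $\Omega$ gives
$$\mathbb E\,\frac1n\sum_i\nu(\Omega_i\cap\{F_i\ne\bar q_i\})\le30\Big(\frac{\kappa d}{pn}+7\eta\Big)=240\eta .$$
If $p=1$ the left side is zero. By Markov's inequality we can fix $A$ so that this error, $|A|$ and $\sum_{l\in A}R_l$ are each at most four times their expectations. In particular $|A|\le4\kappa d/\eta$.

Choose $f_i^j\in U$, as a function of $F_i$, to minimise the $L_1(\Omega_i,\nu)$ distance between $\bar f_i^j$ and $F_i$ to within $\eta$. The triangle inequality gives
$$\rho(\mathbf h,\mathbf f^j)\le2(960+6)\eta+\eta.$$
So we may take $C_0=2000$ at every stage.

*Step 4: the length.* Stage $j$ describes the following, which together determine every $F_i$.

1. The set $A$, at length $n\ln2$.
2. The anchors $q_l$ for $l\in A$. By (6) their total length is at most $C\kappa d(1+\lambda_j\eta)/\eta$.
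3. The index of each task's representative, at total length $na\ln(C\kappa/\eta)$.
4. For each representative, the set of patterns it takes jointly with $(\bar h'_l)_{l\in A}$.

Items 3 and 4 determine all tables $T(S)$ with $S\subseteq A\cup\{i\}$. The representatives themselves are never described. By Sauer's lemma each set in item 4 has at most $(C\kappa/\eta)^d$ patterns, each of $|A|+1$ bits. Hence
$$\ell_j\le\frac{C\kappa d(1+\lambda_j\eta_j)}{\eta_j}+Cna\ln\frac{C\kappa}{\eta_j}+\Big(\frac{C\kappa}{\eta_j}\Big)^{a+d+1}.$$
By Cauchy–Schwarz and (4), the first term contributes at most
$$C\sqrt{\kappa dJ(J+2M)}\le CJ\sqrt{\kappa dD}$$
to $\sum_j\sqrt{\eta_j\ell_j}$. The other two are summed using $\sum_j\sqrt{j\eta_j}\le C$. ∎

### A.3 Chaining

**Lemma 3.** *Let $0<\zeta\le1/2$, and let $F\subseteq[\mathbb H^n]_\sigma$ be a fixed set whose members are at $\rho$-distance at least $\zeta$ from one another. With probability at least $1-\delta$,*
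$$\sup_F|Z|\le C\Big(\sqrt{\frac B{nm}}+\frac B{\zeta nm}\Big),$$
*where $B=\kappa dD\ln^2(1/\zeta)+na\ln(2\kappa)+(C\kappa/\zeta)^{a+d+1}+\ln(1/\delta)$.*

*Proof.* Take the least $J$ with $2C_0\eta_J<\zeta$, and describe each $\mathbf h\in F$ by Lemma 2. Only one member of $F$ lies within $C_0\eta_J$ of $\mathbf f^J$. So the description determines $\mathbf h$, and we may redefine $\mathbf f^J=\mathbf h$.

The first $j$ stages have length $\Lambda_j=\ell_1+\dots+\ell_j$. They determine the pair $\mathbf f^{j-1},\mathbf f^j$, whose distance is at most $3C_0\eta_j$. The increment $Z(\mathbf f^j)-Z(\mathbf f^{j-1})$ is an average of $nm$ independent centred variables, bounded by $2$, with average variance at most $12C_0\eta_j$.

Put $u_j=\Lambda_j+j+\ln(4/\delta)$. Apply Bernstein's inequality and take a union bound, using $\sum e^{-\Lambda_j}\le1$ for each $j$. With probability at least $1-\delta/2$, every increment is at most
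$$C\Big(\sqrt{\frac{\eta_ju_j}{nm}}+\frac{u_j}{nm}\Big)$$
in absolute value. By Lemma 2,
$$\sum_j\sqrt{\eta_j\Lambda_j}\le4\sum_j\sqrt{\eta_j\ell_j}\le C\sqrt B,\qquad \sum_j\Lambda_j\le\frac1{\eta_J}\sum_j\eta_j\ell_j\le\frac{CB}\zeta .$$
The terms $j+\ln(4/\delta)$ satisfy the same final bounds. Hoeffding's inequality handles $Z(\mathbf f^0)$. ∎

The remainder after chaining is controlled by a standard local maximal inequality (compare [11]). A proof is included because the examples are not identically distributed.

**Lemma 4.** *Let $0<\zeta\le1/2$, and let $W$ be the supremum of $|Z(\mathbf h)-Z(\mathbf f)|$ over $\mathbf h,\mathbf f\in U^n$ with $\rho(\mathbf h,\mathbf f)\le\zeta$. With probability at least $1-\delta$,*
$$W\le C\Big(\sqrt{\frac{\zeta D\ln(1/\zeta)}m}+\frac{D\ln(1/\zeta)}m+\sqrt{\frac{\ln(1/\delta)}{nm}}\Big).$$

*Proof.* Consider the corresponding loss differences on the $nm$ examples. Let $R$ be their expected Rademacher average and $\hat\sigma\le1$ their largest empirical $L_2$ norm. Symmetrisation gives $\mathbb EW\le2R$. Symmetrisation and contraction give $\mathbb E\hat\sigma^2\le4\zeta+CR$.

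Covering each task separately bounds the empirical $L_2$ covering numbers at radius $s$ by $(C/s)^{CnD}$. Dudley's integral therefore gives
$$R^2\le\frac{CD}m\,\mathbb E\big[\hat\sigma^2\ln(e/\hat\sigma)\big]\le\frac{CD}m(\zeta+R)\ln\frac1\zeta .$$
Solve for $R$ and apply the bounded differences inequality. ∎

### A.4 Proof of Theorem 1

(i) Take $\zeta=1/r$, so that $\varepsilon/3\le\zeta\le1/2$. Let $F$ be a maximal $\zeta$-separated subset of $[\mathbb H^n]_\sigma$. Then $\sup|Z|\le\sup_F|Z|+W$. By Lemmas 3 and 4, this is at most $\varepsilon$ with probability at least $1-\delta$ once
$$m\ge m^*\quad\text{and}\quad m\ge\frac{CD\ln r}{r\varepsilon^2}.$$
If $\varepsilon\le1/t$, then $1/r\le\kappa d/n$, so the first condition implies the second. Otherwise $r=2+1/\varepsilon$, and the second holds when $m\ge CD\ln(2/\varepsilon)/\varepsilon$.

(ii) If $\varepsilon\le1/t$, apply (i) at accuracy $\varepsilon/3$ and minimise $\hat E$ to within $\varepsilon/3$. So assume $r=2+1/\varepsilon$, and put $\zeta=\varepsilon/50$.

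It suffices to find a $\zeta$-separated set $F\subseteq[\mathbb H^n]_\sigma$ that covers $[\mathbb H^n]_\sigma$ to within $7\zeta$. Lemma 3 then gives $\sup_F|Z|\le\varepsilon/4$, and the minimiser of $\hat E$ over $F$ has excess error at most $14\zeta+\varepsilon/2<\varepsilon$.

If the input distributions are known, take a maximal $\zeta$-separated set.

If they are unknown but equal, set aside half of each training set and pool those inputs, attaching an independent uniform $u$ to each. The sets $\{\bar h\ne\bar h'\}$ with $h,h'\in U$ have VC dimension $O(D)$. By the relative deviation bound of [16], a sample of size $C(D\ln(1/\zeta)+\ln(2/\delta))/\zeta$ has the following property with probability at least $1-\delta/2$: for all these sets, each of the true and empirical measures is at most twice the other plus $\zeta$.

The pooled sample is large enough for this. Its empirical metric $\hat\rho$ on $U^n$ therefore satisfies $\rho\le2\hat\rho+\zeta$ and $\hat\rho\le2\rho+\zeta$. A maximal $3\zeta$-separated subset of $[\mathbb H^n]_\sigma$ under $\hat\rho$ has the required properties. It is independent of the remaining examples, to which Lemma 3 is applied. ∎

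### A.5 Proof of the upper bound in Theorem 3

Only the tables in Lemma 2 change. For each $u$, the set $\{\Phi>u\}$ is an interval $(c_u,\infty)$ with $c_u\in[-\infty,\infty]$. If $h_l$ has output weights $(w_l,w_{l0})$, put $v_l=(w_l,w_{l0},-1)$. Then
$$\bar h_l(x,u)=\mathbf 1\big[\langle v_l,(f(x),1,c_u)\rangle>0\big].$$
At any given $x$, an infinite $c_u$ may be replaced by a finite number of sufficiently large magnitude.

Take $h'_l=h_l$ and use the larger tables
$$T(S)=\big\{(\mathbf 1[\langle v_l,z\rangle>0])_{l\in S}:z\in\mathbb R^{k+2}\big\}.$$
They contain the true patterns and have VC dimension at most $k+2$, which is all that Step 3 requires.

The table $T(S)$ is determined by the signs of the square minors of the matrix with rows $v_l$, $l\in S$, because the chirotope of a vector configuration determines its covectors [9]. Given $A$, the tables with $S\subseteq A\cup\{i\}$ for some $i$ involve at most $N=n(2|A|+4)^{k+2}$ minors. These are polynomials of degree at most $k+2$ in the $V=n(k+1)$ output weights.

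By Warren's theorem in the form given in [12], $N\ge V$ such polynomials have at most $(8e(k+2)N/V)^V$ sign patterns, zeros included. So items 3 and 4 of Step 4 can be replaced by a single choice of length at most $Cnk^2\ln(C\kappa k/\eta_j)$. Lemma 3 then holds with
$$B=\kappa kD\ln^2(1/\zeta)+nk^2\ln(2\kappa k)+\ln(1/\delta),$$
and Section A.4 applies unchanged. ∎

## References

[1] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

[2] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[3] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[4] J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Regularization and optimal multiclass learning. *COLT*, 2024.

[5] P. Assouad. Densité et dimension. *Ann. Inst. Fourier* 33, 1983.

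[6] J. Baxter. Learning model bias. *NIPS* 8, 1995. arXiv:1911.06164.

[7] J. Baxter. A model of inductive bias learning. *JAIR* 12, 2000.

[8] S. Ben-David and R. Schuller. Exploiting task relatedness for multiple task learning. *COLT*, 2003.

[9] A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler. *Oriented Matroids*, 2nd edition. Cambridge University Press, 1999.

[10] K. Crammer and Y. Mansour. Learning multiple tasks using shared hypotheses. *NIPS*, 2012.

[11] E. Giné and A. Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 2001.

[12] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.

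[14] D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation* 115, 1994.

[15] L. Hu, A. Jayant, P. Li, P. Okoroafor and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

[16] Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS* 62, 2001.

[17] P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning* 37, 1999.

[18] A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR* 17, 2016.

[19] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[20] N. Tripuraneni, M. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
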